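# Interval-based Synthesis with Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Church's problem remains decidable when specifications may refer to a fixed set $P$ of time points with a decidable monadic theory. We ask how far the decidability of finite synthesis for the interval logic $\mathsf{AB\bar B}$, due to Montanari and Sala, extends in the same way. We use the version of their game in which the temporal subformulas of the specification are announced during the play.

Finite satisfiability inherits decidability from the monadic theory, but finite synthesis does not. It is undecidable, already for $\mathsf{AB}$ with one environment letter, whenever $P$ has unbounded gaps and there are primitive recursive bounds both on the gap at a given position and on the wait for a gap of given length. This covers the squares, the powers of two, the factorials, and the primes.

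These bounds cannot be relaxed to Ackermannian ones. For computable $f$ with $f(n)\ge n$, consider the set given by $p_0=0$ and $p_{i+1}=p_i+f(p_i)!$. Finite synthesis for $\mathsf{AB\bar B}$ with this parameter is undecidable if $f$ has a primitive recursive bound, and decidable if $f$ effectively dominates all primitive recursive functions. Finally, the problem is undecidable for the Thue–Morse word, but decidable for another computable word with the same finite factors.

## 1 Introduction

Büchi and Landweber solved Church's synthesis problem for $MSO(\omega,<)$ in [2]. Rabinovich extended their theorem to specifications with a *parameter*, that is, a fixed set $P\subseteq\mathbb N$: synthesis is decidable exactly when $MSO(\omega,<,P)$ is [15]. His result applies to the squares, the powers of two, and the factorials [5], as well as to the Thue–Morse word [3].

Synthesis for Halpern and Shoham's interval logic [7] was introduced by Montanari and Sala [12]. They showed that finite synthesis is decidable, though not primitive recursive, for the fragment $\mathsf{AB\bar B}$, even with an equivalence relation $\sim$. They later allowed several equivalence relations under a refinement condition [13]. Rabinovich's theorem is the point of comparison in [12], but the logics studied there have no parameter. To our knowledge, the effect of adding one has not been investigated.

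In this paper, we show that each of the classical parameters above makes finite synthesis undecidable, while finite satisfiability stays decidable. The game can simulate counters with errors. A parameter supplies deadlines, and an error can be amplified until a deadline is missed. This works for gaps that grow at any primitive recursive pace. We then prove that the limit is real, by giving decidable parameters that grow just beyond every such pace. The main step is a primitive recursive bound for shortening a game of *prescribed* duration, uniformly in its target set.

Several ingredients come from earlier work. The use of the environment to force injectivity is from [12]. Counters with incrementing errors are as in [4], simulation within a budget is due to Mayr [9], and running unreliable Ackermann computations in both directions follows Schnoebelen [17]. The decidability proofs use $\omega$-vectors in the style of Karp and Miller [8] and the bounds for Dickson's lemma from [6].

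Section 2 presents the logic and the parameters, and Section 3 the game. Section 4 contains the undecidability results, together with a summary in Table 1. Section 5 contains the decidability results, and Section 6 lists what is left open.

## 2 The logic $\mathsf{AB\bar B}(P)$ and its parameters

We identify $P\subseteq\mathbb N$ with its characteristic word $P(0)P(1)\cdots$. Formulas of $\mathsf{AB\bar B}(P)$ are built from proposition letters, a special letter $\mathsf p$, Boolean connectives, and the modalities $\langle\mathsf A\rangle,\langle\mathsf B\rangle,\langle\bar{\mathsf B}\rangle$. The fragment $\mathsf{AB}(P)$ omits $\langle\bar{\mathsf B}\rangle$.

A structure over $\{0,\dots,n\}$ assigns letters to the intervals $[x,y]$ with $x\le y\le n$. The letter $\mathsf p$ holds on $[x,y]$ iff $x=y\in P$. On $[x,y]$:

- $\langle\mathsf A\rangle\psi$ holds iff $\psi$ holds on some $[y,z]$ with $z\ge y$;
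- $\langle\mathsf B\rangle\psi$ holds iff $\psi$ holds on some $[x,z]$ with $x\le z<y$;
- $\langle\bar{\mathsf B}\rangle\psi$ holds iff $\psi$ holds on some $[x,z]$ with $z>y$.

A structure is a *model* of $\varphi$ if $\varphi$ holds on $[0,0]$. Finite satisfiability asks for a model over some $\{0,\dots,n\}$. We write $[\mathsf R]$ for $\neg\langle\mathsf R\rangle\neg$, and we put
$$\pi=[\mathsf B]\mathsf{false},\qquad \mathsf{unit}=\neg\pi\wedge[\mathsf B]\pi,\qquad \mathsf{now}(\psi)=\langle\mathsf A\rangle(\pi\wedge\psi).$$
On $[x,y]$, these say respectively that $y=x$, that $y=x+1$, and that $\psi$ holds on $[y,y]$.

We measure growth by the Ackermann–Péter functions $F_0(n)=n+1$ and $F_{k+1}(n)=F_k^{n+1}(1)$, where the exponent denotes iteration. They increase in both arguments and satisfy $F_k(n)>n$, $F_2(n)=2n+3$, and $F_3(n)\ge2^n$. Every unary primitive recursive function is bounded by some $F_k$, and $k$ can be computed from its definition. Since $F_{k+1}(n)=F_k^4(F_{k+1}(n-4))$, we have
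$$F_{k+1}(n)>F_k^4(n)\qquad(k\ge1,\ n\ge8).\tag{1}$$

For infinite $P$, let $\mathrm{gap}(t)$ be the largest $\ell$ such that none of $t,\dots,t+\ell-1$ belongs to $P$.

**Definition 1.** An infinite set $P$ has *pace $h$* if $\mathrm{gap}(t)\le h(t)$ for every $t$, and for every $\ell$ there is $t\le h(\ell)$ with $\mathrm{gap}(t)\ge\ell$.

The squares, the powers of two, and the factorials have a primitive recursive pace. So do the primes, by Bertrand's postulate and because $m!+2,\dots,m!+m$ are composite.

**Definition 2.** Let $f$ be computable, with $f(n)\ge n$ for all $n$. We put $P_f=\{p_0,p_1,\dots\}$, where $p_0=0$ and $p_{i+1}=p_i+f(p_i)!$. We call $f$ *dominant* if from $k$ one can compute $n_k$ such that $f(n)\ge F_k(n)$ for all $n\ge n_k$.

For instance, $n\mapsto F_{u(n)}(n)$ is dominant for every computable, nondecreasing, unbounded $u$, however slowly $u$ grows.

The set $P_f$ has pace $h(n)=n+1+\max_{m\le n}f(m)!$. For the second condition, use the gap that follows the first $p_i>\ell$. Moreover, $MSO(\omega,<,P_f)$ is always decidable, by the contraction method of [5]. Indeed, in the transition monoid of a Büchi automaton, the words $0^{f(p_i)!-1}1$ have the same image from a computable index on.

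## 3 The synthesis problem with a parameter

The *requests* of $\varphi$ are its subformulas of the form $\langle\mathsf R\rangle\psi$. Let $\Sigma^T$ consist of these and of the letters of $\varphi$ other than $\mathsf p$. An instance is a pair $(\varphi,\Sigma^T_\square)$ with $\Sigma^T_\square\subseteq\Sigma^T$.

**Definition 3.** Spoiler and Duplicator play in rounds $y=0,1,\dots$. In round $y$, Spoiler picks the intervals $[x,y]$ one at a time, in any order. For each, he chooses $\alpha\subseteq\Sigma^T_\square$, Duplicator replies with $\beta\subseteq\Sigma^T\setminus\Sigma^T_\square$, and the interval receives the label $\alpha\cup\beta$.

Duplicator wins if, after some round, the structure built so far is a model of $\varphi$ in which every request labels exactly the intervals where it holds. The *finite synthesis problem* asks whether she has a winning strategy.

This is the game of [12], with a parameter and one adjustment. In [12], requests are drawn from an extended closure, which contains $\langle\bar{\mathsf B}\rangle e$ for every letter $e$. Taken literally, this lets a Spoiler who owns $e$ refute, in every round $n\ge1$, the announcement made on $[0,n-1]$. We therefore require announcements for subformulas only. Any further $\mathsf{AB\bar B}$ request can be made compulsory by adding a tautological conjunct. Our undecidability proofs also work if no announcements are required.

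We next decompose the winning condition. *Column* $x$ is the sequence of labels of $[x,x],[x,x+1],\dots$, and *row* $y$ consists of the intervals ending at $y$. A label, together with the value of $\mathsf p$, *declares* a truth value for each subformula by Boolean evaluation. Its *color* is its set of $\langle\mathsf A\rangle$-requests. By induction on subformulas, all announcements are correct iff the following conditions hold.

1. In each column, a label contains $\langle\mathsf B\rangle\psi$ (resp., $\langle\bar{\mathsf B}\rangle\psi$) iff an earlier (resp., later) label declares $\psi$. The first label contains $\langle\mathsf A\rangle\psi$ iff some label of the column declares $\psi$.
2. In each row, all labels have the same color.

Condition 1 is checked by a deterministic finite automaton that can be computed from $\varphi$. We call it the *column automaton* and denote its set of states by $Q$. Column $x>0$ starts in a state $\iota_{P(x)}$. Column $0$ starts in a separate state, depending on $P(0)$, from which the automaton also checks that the first label declares $\varphi$. Thus Duplicator wins as soon as, at the end of a round, all rows are monochromatic and all columns are accepted.

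**Proposition 1.** *If $MSO(\omega,<,P)$ is decidable, then so is finite satisfiability for $\mathsf{AB\bar B}(P)$.*

*Proof.* Consider a nondeterministic automaton that reads $P$ and stores a subset of $Q$. At each letter, it adds the initial state of the new column, guesses one label for each stored state, all of one color, and updates the states. It accepts when all stored states are accepting.

An accepting run gives a model, in which columns in the same state receive the same label. Conversely, given a model, the automaton can keep its set inside the set of states of the model's columns, by copying for each stored state the next label of some column in that state. Hence $\varphi$ has a model iff $P$ has a nonempty prefix in a regular language computable from $\varphi$. This is an $MSO$ property of $P$. ∎

## 4 Overview and undecidability reductions

| Parameter | Finite satisfiability | Finite synthesis |
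|---|---|---|
| None | Decidable [11] | Decidable [12] |
| Squares, powers of two, factorials | **Decidable** | **Undecidable** |
| Primes | Not settled here | **Undecidable** |
| $P_f$, with a primitive recursive bound on $f$ | **Decidable** | **Undecidable** |
| $P_f$, with $f$ dominant | **Decidable** | **Decidable** |
| The Thue–Morse word | **Decidable** | **Undecidable** |
| A suitable computable word with the same factors | **Decidable** | **Decidable** |

*Table 1: The status of $\mathsf{AB\bar B}(P)$. Bold entries are proved here.*

Our reductions start from the undecidable problem of whether a two-counter machine halts when started with empty counters [10]. They pass through automata with unreliable counters.

A *counter automaton* has finitely many states, some initial and some final, and finitely many counters. A transition $(q,b,Z,\delta,q')$ reads a bit $b$, tests a set $Z$ of counters for zero, and has an update vector $\delta$ with entries in $\{-1,0,1\}$. Valuations range over $\mathbb N$. The transition permits a step from $(q,v)$ to $(q',v')$ whenever $v$ vanishes on $Z$ and $v'\ge v+\delta$. The step is *exact* if $v'=v+\delta$.

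The automaton *accepts* $P$ if some run from an initial state, with any valuation, to a final state reads a prefix of $P$. Starting from zero and always taking $v'=\max(v+\delta,0)$ only lowers the valuations. Hence accepting runs can be assumed to have this *minimal* form.

**Lemma 1.** *From a counter automaton one can compute an $\mathsf{AB}(P)$ formula $\varphi$, independent of $P$, such that $(\varphi,\{e\})$ is a positive instance iff the automaton accepts $P$.*

*Proof.* By appending states, assume that there is one final state, that it has no outgoing transition, and that the last two transitions of every accepting path decrement no counter.

Duplicator owns a letter for each transition $\tau$, and letters $del_c$ and $s_c$ for each counter $c$. Let $init$, $fin$, $inc_c$, $dec_c$, and $zero_c$ be the disjunctions of the transitions that, respectively, leave an initial state, enter the final state, increment $c$, decrement $c$, and test $c$. Put
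$$del_c^{(j)}=\langle\mathsf B\rangle^jdel_c\wedge\neg\langle\mathsf B\rangle^{j+1}del_c .$$
This holds exactly $j$ rows after the first $del_c$ of a column. We take
$$\varphi=init\wedge\langle\mathsf A\rangle\mathsf{now}(fin)\wedge[\mathsf A][\mathsf A]\psi,$$
where $\psi$ is the conjunction of the following formulas, for all $\tau$ and $c$:

- $\psi_1$: if $\pi$ holds, then exactly one transition letter holds, and that transition reads $1$ iff $\mathsf p$ holds;
- $\psi_2$: $\mathsf{unit}\wedge\langle\mathsf B\rangle\tau\to\bigvee\{\mathsf{now}(\tau'):\tau'\text{ starts where }\tau\text{ ends}\}$;
- $\psi_3$: $\mathsf{now}(zero_c)\wedge\langle\mathsf B\rangle(\pi\wedge inc_c)\to\langle\mathsf B\rangle del_c$;
- $\psi_4$: $del_c\to\mathsf{now}(dec_c)\wedge\neg\langle\mathsf B\rangle del_c$;
- $\psi_5$: $del_c^{(2)}\to\big(\langle\mathsf B\rangle(del_c^{(1)}\wedge e)\leftrightarrow\mathsf{now}(s_c)\big)$.

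Formula $\psi_5$ is the injectivity test of [12], delayed so that Duplicator can announce her answer. Call $x<y$ *$c$-live at $y$* if the transition at point $x$ increments $c$ and no $[x,z]$ with $z<y$ carries $del_c$. Let $v_y(c)$ be the number of such $x$.

Suppose that Duplicator has a winning strategy. Spoiler waits for the first row $y$ in which some $del_c$ occurs twice, say on $[x,y]$ and $[x',y]$. He then puts $e$ on $[x,y+1]$, and he puts it nowhere else. Let Duplicator win after round $n$.

By $\psi_1$ and $\psi_2$, the points spell a path that reads $P(0)\cdots P(n)$ and enters the final state at point $n$. By $\psi_4$, only rows $y\le n-2$ contain a letter $del_c$. None contains it twice, since $\psi_5$ would impose opposite values of $\mathsf{now}(s_c)$ on $[x,y+2]$ and $[x',y+2]$. Therefore $v_{y+1}\ge v_y+\delta$, where $\delta$ is the update at $y$. Formula $\psi_3$ enforces the zero tests, so we have an accepting run.

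Conversely, Duplicator can spell a minimal accepting run on the points. When it decrements a positive counter $c$ at $y$, she puts $del_c$ on one $[x,y]$ with $x$ $c$-live. She puts $s_c$ on $[y+2,y+2]$ iff Spoiler put $e$ on $[x,y+1]$. The resulting structure is a model.

She also knows all requests of a row when its round begins. The $\langle\mathsf B\rangle$-requests depend only on earlier rows. The $\mathsf{now}$-requests depend on her own letters at the new point, which are already determined. The request $\langle\mathsf A\rangle\mathsf{now}(fin)$ is true everywhere, and the two outer requests of $[\mathsf A][\mathsf A]\psi$ are false everywhere. ∎

We describe automata by programs, ignoring the input for the moment. Each instruction `c++`, `c--`, or `c=0?` is one transition. The construct `for c do S` executes `c--; S` any number of times, and then `c=0?`. A run from the entry of a program is *complete* if it reaches the exit.

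The *reverse* of a program is obtained by reversing its transitions and exchanging `++` with `--`. Read backwards, a run of the reverse is a *lossy* run of the original program: each step satisfies $v'\le v+\delta$, and a tested counter is zero after the test. Exact runs are both ordinary and lossy.

Let $\Pi_0$ be `x++`. With a new counter $\mathtt y=\mathtt y_{k+1}$, let $\Pi_{k+1}$ be

> `(for x do y++); y++; x++; for y do` $\Pi_k$.

Call a valuation *$k$-clean* if $\mathtt y_1,\dots,\mathtt y_k$ are zero.

**Lemma 2.**

*(a) From a $k$-clean valuation with $\mathtt x=n$, the program $\Pi_k$ has an exact complete run that ends $k$-clean with $\mathtt x=F_k(n)$.*

*(b) Every complete run that starts with $\mathtt x\ge n$ ends with $\mathtt x\ge F_k(n)$.*

*(c) Every lossy run from the entry that starts $k$-clean with $\mathtt x\le n$ has at most $(5k+1)F_k(n)^k$ steps. If it is complete, it ends $k$-clean with $\mathtt x\le F_k(n)$.*

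*Proof.* We use induction on $k$, the case $k=0$ being clear. A counter that an instruction does not mention cannot decrease in an ordinary step, and cannot increase in a lossy one. Hence the second loop of $\Pi_{k+1}$ is entered with $(\mathtt x,\mathtt y)$ equal to $(1,n+1)$ in (a), at least that in (b), and at most that in (c). It calls $\Pi_k$ exactly, at least, or at most $n+1$ times, respectively. This gives the claims on the final values.

For the length in (c), let $V=F_{k+1}(n)\ge n+1$. There are at most $3n+5\le5V$ steps outside the calls, and at most $V$ calls of at most $(5k+1)V^k$ steps each. ∎

The next lemma expresses halting as a relation between two durations. Given programs $\mathsf{Wait}$ and $\mathsf{Test}$, call $(t,\ell)$ *feasible* if some run of $\mathsf{Wait};\mathsf{Test}$ makes $t$ steps in $\mathsf{Wait}$ and then completes $\mathsf{Test}$ in $\ell$ steps. The run may start in any state of $\mathsf{Wait}$, with any valuation.

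**Lemma 3.** *Fix a primitive recursive $h$. From a two-counter machine $\mathcal M$ one can compute $\mathsf{Wait}$ and $\mathsf{Test}$ such that:*

*(a) if $\mathcal M$ does not halt, then every feasible pair satisfies $\ell>h(t)$;*

*(b) if $\mathcal M$ halts, then there is $\ell\ge1$ such that $(t,\ell)$ is feasible for every $t\le h(\ell)$.*

*Proof.* Choose $k\ge3$ with $h\le E:=F_k$. Choose $n_0\ge8$ such that $m+3(5k+11)m^{k+2}\le2^m$ for all $m\ge n_0$.

The program $\mathsf{Sim}$ simulates $\mathcal M$ on counters $\mathtt a,\mathtt b$, with $\mathtt x$ as a budget. An increment of $\mathtt a$ becomes `x--; a++`. A conditional on $\mathtt a$ becomes a choice between `a=0?` and `a--; x++`. The counter $\mathtt b$ is treated likewise. From the halting state, $\mathsf{Sim}$ executes `(for a do x++); (for b do x++)`.

Suppose that $\mathcal M$ does not halt and that a complete run of $\mathsf{Sim}$ starts with $\mathtt x\ge n$. The sum $\mathtt x+\mathtt a+\mathtt b$ never decreases across a simulated instruction. If it were still $n$ in the halting state, the run would have started with $\mathtt a=\mathtt b=0$ and been exact on these counters, so $\mathcal M$ would halt. Hence the run ends with $\mathtt x\ge n+1$.

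We define three programs.

- $\mathsf{Grow}$ increments $\mathtt x$ $n_0$ times and then executes $\Pi_{k+2};\Pi_k;\Pi_k$.
- $\mathsf{Wait}$ is the reverse of $\mathsf{Grow}$.
- $\mathsf{Test}$ tests $\mathtt y_1,\dots,\mathtt y_{k+2}$ for zero, increments $\mathtt x$ $n_0$ times, executes $\mathsf{Sim};\Pi_{k+2}$, and ends with a loop `for x` with empty body.

(a) Take a run witnessing $(t,\ell)$. Its valuation at the entry of $\mathsf{Test}$ is $(k+2)$-clean. Let $n-n_0$ be the value of $\mathtt x$ there, and put $V=F_{k+2}(n)$ and $m=E^2(V)$. The first $t$ steps, read backwards, form a lossy run of $\mathsf{Grow}$ from its entry. By Lemma 2(c),
$$t\le m+3(5k+11)m^{k+2}\le E^3(V).$$
On the other hand, $\mathsf{Sim}$ ends with $\mathtt x\ge n+1$. By Lemma 2(b), the last loop of $\mathsf{Test}$ takes at least $F_{k+2}(n+1)$ steps. Using (1), we get
$$\ell\ge F_{k+2}(n+1)=F_{k+1}(V)>E^4(V)\ge h(t).$$

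(b) Let $n$ be large, let $V=F_{k+2}(n)$, and let $v$ give $\mathtt x$ the value $n-n_0$ and all other counters the value zero. From $v$, the program $\mathsf{Test}$ has an exact complete run. Its length $\ell$ is at most $(5k+11)V^{k+2}+V$ plus a constant independent of $n$. Thus $\ell\le E(V)$ for $n$ large enough.

The exact run of $\mathsf{Grow}$ from $v$ passes through $\mathtt x=0$ and ends with $\mathtt x=E^2(V)$. It therefore has at least $E^2(V)\ge h(\ell)$ steps. For every $t\le h(\ell)$, reversing its first $t$ steps gives a run of $\mathsf{Wait}$ that reaches the entry of $\mathsf{Test}$ with valuation $v$. ∎

**Theorem 1.** *If $P$ has a primitive recursive pace, then finite synthesis for $\mathsf{AB}(P)$ is undecidable, even when Spoiler owns a single letter and no request.*

*Proof.* Apply Lemma 3 to the pace $h$. Let $\mathsf{Wait}$ read arbitrary bits and let $\mathsf{Test}$ read only zeros. All states of $\mathsf{Wait}$ are initial, and the exit of $\mathsf{Test}$ is final. This automaton accepts $P$ iff some feasible pair satisfies $\ell\le\mathrm{gap}(t)$. By Definition 1 and Lemma 3, this happens iff $\mathcal M$ halts. Lemma 1 completes the reduction. ∎

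Deadlines can also be hidden in a word with bounded gaps. The Thue–Morse set $\mathit{TM}$ consists of the numbers with an odd number of ones in binary. Put $w(n)=(-1)^{\mathit{TM}(n)}$ if $3\mid n$ and $w(n)=0$ otherwise, and let $S(t)=\sum_{n<t}w(n)$.

**Theorem 2** (Newman [14]). *$S(t)>0$ for every $t\ge1$.*

We also need $S$ to have large drops. Averaging over the cube roots of unity gives, for $j\ge1$,
$$S(4^j)=\frac13\sum_{\zeta^3=1}\ \prod_{i<2j}\big(1-\zeta^{2^i}\big)=2\cdot3^{j-1}.$$
The number $21$ is a multiple of $3$ with three binary ones, so $w(21\cdot4^j+n)=-w(n)$ for $n<4^j$. Therefore
$$S(22\cdot4^j)-S(21\cdot4^j)=-2\cdot3^{j-1}.\tag{2}$$

**Theorem 3.** *Finite synthesis for $\mathsf{AB}(\mathit{TM})$ is undecidable, even when Spoiler owns a single letter and no request.*

*Proof.* Apply Lemma 3 with $h(n)=21\cdot4^n$. Our automaton keeps the position $n$ modulo $3$, so it can obtain $w(n)$ from the bit it reads. It has a new counter $\mathtt z$ and works in three stages.

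1. It runs $\mathsf{Wait}$ from any state, one step per position.
2. It runs $\mathsf{Test}$, making one step and incrementing $\mathtt z$ at each position not divisible by $3$. At the other positions, it only adds $w(n)$ to $\mathtt z$.
3. It adds $w(n)$ to $\mathtt z$ at each position, until it chooses to test $\mathtt z$ for zero and accept.

Consider an accepting run in which stage 2 starts at position $t$, $\mathsf{Test}$ takes $\ell$ steps, and the final test occurs at position $t'$. Errors on the program's counters during the interleaved steps can be moved to the preceding program step, or to the initial valuation. So $(t,\ell)$ is feasible. The final test and Theorem 2 give
$$0\ge\ell+S(t')-S(t)\ge\ell-t.$$
Thus $\ell\le h(t)$, and $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Take $\ell$ from Lemma 3(b), and let $t=21\cdot4^\ell$. Start with $\mathtt z=1$ and update $\mathtt z$ exactly. It remains nonnegative in stage 2, which lasts at most $2\ell\le4^\ell$ positions. By (2), continuing stage 3 up to position $22\cdot4^\ell$ would give it the value $1+\ell-2\cdot3^{\ell-1}\le0$. Since it changes by at most one per step, it equals zero at some point of stage 3, and the automaton accepts there. Lemma 1 again completes the reduction. ∎

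## 5 Decidability of $\mathsf{AB\bar B}(P)$ for sparse and generic parameters

We now show the limits of both reductions. Fix an instance and its column automaton, and put $d=|Q|$ and $r=2^{|\Sigma^T|}$.

A *configuration* is an element of $C=(\mathbb N\cup\{\omega\})^Q$, ordered componentwise. It is *finite* if it has no entry $\omega$. Finite configurations count the columns in each state, and the others are an auxiliary device. The *norm* of a configuration is the sum of its finite entries, and $C_n$ is the finite set of configurations of norm at most $n$.

We write $c\wedge K$ for the result of capping all entries of $c$ at $K$. A *downset* is a downward closed subset of $C$. A downset $X$ is *$K$-saturated* if $c\wedge K\in X$ implies $c\in X$.

A round from $c$ with bit $b$ is played on the following pieces:

- one fresh *token* in state $\iota_b$;
- $c(q)$ tokens in state $q$, if $c(q)$ is finite;
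- one *crowd* $(q,\alpha)$ in state $q$ for each $\alpha\subseteq\Sigma^T_\square$, if $c(q)=\omega$.

Spoiler picks the pieces one at a time. For a token he chooses $\alpha$, while for a crowd $\alpha$ is prescribed. Duplicator replies with $\beta$, and the piece moves along the transition labeled $\alpha\cup\beta$. The *outcome* assigns $\omega$ to each state reached by a crowd, and counts the tokens in every other state.

Let $\Phi_b(X)$ consist of the configurations supported on accepting states, together with those from which Duplicator can force a monochromatic round with outcome in $X$. For $v=b_1\cdots b_k$, put $\Phi_v=\Phi_{b_1}\circ\dots\circ\Phi_{b_k}$.

On finite configurations, these are the rounds of Definition 3. By König's lemma, Duplicator wins from a finite $c$ iff $c\in\Phi_v(\emptyset)$ for some prefix $v$ of the unread part of $P$.

**Lemma 4.** *Let $X$ and $Y$ be downsets.*

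*(a) $\Phi_b(X)$ is a downset, and $\Phi_b$ is monotone.*

*(b) (Locality.) If $X\cap C_{n+|v|}\subseteq Y$, then $\Phi_v(X)\cap C_n\subseteq\Phi_v(Y)$. The same holds with both inclusions restricted to finite configurations.*

*(c) If $X$ is $K$-saturated, with $K\ge1$, then $\Phi_b(X)$ is $rK$-saturated.*

*Proof.* (a) Monotonicity is clear. Let $c\le\bar c\in\Phi_b(X)$. If $\bar c$ is supported on accepting states, then so is $c$. Otherwise, Duplicator plays from $c$ while following her strategy in an imagined round from $\bar c$.

She matches the two fresh tokens. In each state $q$ with $\bar c(q)$ finite, she matches the other real tokens with distinct imagined ones. Any remaining piece, in state $q$ and played with $\alpha$, is matched with the crowd $(q,\alpha)$. That crowd is played when it is first needed, and its reply is reused afterwards. At the end, she completes the imagined round. All real labels occur in it, and the real outcome is below the imagined one.

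(b) A round raises the norm by at most one and preserves finiteness.

(c) Let $c\wedge rK\in\Phi_b(X)$, and obtain $\bar c$ from $c$ by replacing each entry $\ge rK$ with $\omega$. By (a), it suffices to show $\bar c\in\Phi_b(X)$. Since $\bar c$ and $c\wedge rK$ have the same support, we may assume that Duplicator has a strategy for a round from $c\wedge rK$.

Playing from $\bar c$, she copies the moves on tokens to that imagined round. When a crowd $(q,\alpha)$ is picked, she imagines $\alpha$ played on $K\cdot2^{|\Sigma^T\setminus\Sigma^T_\square|}$ unused tokens among the $rK$ in state $q$. Her strategy gives some reply at least $K$ times, and she uses that reply. The real round is monochromatic. Its outcome $\bar c'$ and the imagined outcome $c'\in X$ satisfy $\bar c'\wedge K\le c'$, so $\bar c'\in X$. ∎

A sequence $c_0,c_1,\dots$ is *bad* if $c_i\not\le c_j$ whenever $i<j$. By Dickson's lemma, bad sequences over $\mathbb N^k$ are finite. We use the following quantitative form, obtained by unfolding the recursion in [6, Theorem 3.2 and Lemma 5.1].

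**Theorem 4** ([6]). *Let $\gamma$ be increasing, with $\gamma(0)>0$. Put $H_0(n)=n+1$ and $H_k(n)=H_{k-1}^{\,k(\gamma(n)-1)}(n+1)$. A bad sequence over $\mathbb N^k$ whose $i$-th element has entries below $\gamma(n+i)$ has length at most $H_k(n)$.*

This bound is explicit, so definitions of all the primitive recursive functions below can be computed from the instance.

For a downset $X$, let $X^{(N)}$ be the set of configurations that lie above no element of $C_N\setminus X$. It is the largest downset that agrees with $X$ on $C_N$.

**Lemma 5.** *For every primitive recursive $\lambda$ with $\lambda(N)>N$, there is a primitive recursive $\lambda^*$ with the following property. For every downset $X$ and every $n$, there is $N$ with $n\le N\le\lambda^*(n)$ such that $X^{(N)}$ and $X$ agree on $C_{\lambda(N)}$.*

*Proof.* Put $N_i=\lambda^i(n)$. If $N_i$ fails, pick $c_i\in C_{N_{i+1}}\setminus X$ lying above no element of $C_{N_i}\setminus X$. If $N_0,\dots,N_j$ all fail, then $c_0,\dots,c_j$ is bad.

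Encode a finite entry $a$ by $(a,0,1)$, and $\omega$ by $(0,1,0)$. The result is a bad sequence over $\mathbb N^{3d}$. Theorem 4 applies with $\gamma(x)=x+2+\max_{i,m\le x}\lambda^{i+1}(m)$, so we can take $\lambda^*(n)=\lambda^{H_{3d}(n)}(n)$. ∎

To describe what happens inside a gap of $P$, write $X_g=\Phi_0^g(X)$. We first show that a long game can be replaced by *some* shorter one.

**Lemma 6.** *There is a primitive recursive $G$ such that, for every downset $X$ and every $n$, some $j<G(n)$ satisfies $X_{G(n)}\cap C_n\subseteq X_j$.*

*Proof.* Let $\mu(N)=2^{N+1+|C_N|}$ and $\lambda(N)=N+\mu(N)$. Put $G=G(n)=\mu(\lambda^*(n))$, which is a multiple of $\mu(N)$ for all $N\le\lambda^*(n)$. For each $i<G$, choose $N$ for $X_i$ by Lemma 5, and give $i$ the *signature* $(N,X_i\cap C_N)$.

Suppose that indices with the same signature $(N,\cdot)$ were always at distance at least $\mu(N)$. The number of indices would then be at most
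$$\sum_{N\le\lambda^*(n)}2^{|C_N|}\frac{G}{\mu(N)}=\sum_{N\le\lambda^*(n)}\frac{G}{2^{N+1}}<G,$$
which is absurd. So there are $i<i+m<G$ with the same signature $(N,\cdot)$ and with $m<\mu(N)$.

Let $D=(X_i)^{(N)}$. It contains $X_i$ and agrees with it on $C_{N+m}$. By locality, $D_a$ and $X_{i+a}$ agree on $C_N$ for $0\le a\le m$. In particular, $D_m$ agrees with $X_i$ on $C_N$, and hence $D_m\subseteq D$.

Write $G=i+km+a$ with $0\le a<m$. Then $X_G\subseteq D_{km+a}\subseteq D_a$. Since $n\le N$, we get $X_G\cap C_n\subseteq X_{i+a}$, and $i+a<G$. ∎

The parameter dictates the length of each gap, so we need to shorten a game to a *prescribed* length. This is where the infinite configurations are used.

**Lemma 7.** *There is a primitive recursive $L$ with the following property. Let $X$ be any downset, let $c\in C_n$ be finite, and let $L(n)\le g\le g'$ with $g\equiv g'\pmod{L(n)!}$. If $c\in X_{g'}$, then $c\in X_g$.*

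*Proof.* For each $N$, put
$$G_N=G(dN),\qquad K_N=dN+G_N,\qquad K'_N=r^{G_N}K_N,\qquad\lambda(N)=dK'_N.$$
Let $L(n)=\max\{G_N:N\le\lambda^*(n+1)\}$. Apply Lemma 5 to $X_g$ and $n+1$ to obtain $N$, and abbreviate $G_N,K_N,K'_N$ to $G,K,K'$. Note that $G\le g$.

For every $a\in C$, we have
$$a\wedge N\in X_g\ \Longrightarrow\ a\wedge K'\in X_g.\tag{3}$$
Indeed, $a\wedge K'$ has norm at most $\lambda(N)$. If it is outside $X_g$, it lies above some $a'\in C_N\setminus X_g$. This $a'$ is finite and has entries at most $N$. So $a'\le a\wedge N$, and $a\wedge N\notin X_g$.

Consider the downsets
$$U=\{a:a\wedge K\in X_{g-G}\},\qquad Y=\{a:a\wedge N\in X_g\}.$$
The set $U$ is $K$-saturated, contains $X_{g-G}$, and agrees with it on finite configurations of norm at most $K$. By Lemma 4, $U_G$ is $K'$-saturated, contains $X_g$, and agrees with it on finite configurations of norm at most $dN$.

It follows that $U_G=Y$. If $a\in Y$, then (3) gives $a\wedge K'\in U_G$, so $a\in U_G$. If $a\in U_G$, then $a\wedge N$ is a finite member of $U_G$ of norm at most $dN$, so it belongs to $X_g$.

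By Lemma 6, there is $j<G$ with $Y\cap C_{dN}\subseteq U_j$. Every member of $Y$ lies below a member of $Y\cap C_{dN}$, obtained by replacing its entries $\ge N$ with $\omega$. Hence $Y\subseteq U_j$. With $s=G-j$, this gives
$$Y_s\subseteq U_G=Y.$$
Since $1\le s\le L(n)$, the number $s$ divides $g'-g$. From $X_g\subseteq Y$ we therefore get $X_{g'}\subseteq Y$. Finally, $c\wedge N=c$, so $c\in X_{g'}$ implies $c\in X_g$. ∎

**Theorem 5.** *If $f$ is dominant, then finite synthesis for $\mathsf{AB\bar B}(P_f)$ is decidable.*

*Proof.* Put $g_i=f(p_i)!$ and $\Theta_i=\Phi_0^{g_i-1}\circ\Phi_1$. Define $W_i^0=\emptyset$ and $W_i^{m+1}=\Theta_i(W_{i+1}^m)$. These downsets increase with $m$. A finite configuration reached after round $p_i$ is in $W_i^m$ iff Duplicator can force a win from it before round $p_{i+m}$. Its *$i$-rank* is the least such $m$, if there is one.

Call a configuration *$i$-small* if it is finite and has norm at most $p_i+1$. Every configuration reached after round $p_i$ is $i$-small.

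Compute $k$ such that $L(n+1)<F_k(n)$ for all $n$, and then $i_0$ with $p_{i_0}\ge n_k$. Let $i_0\le i<j$. Both $f(p_i)$ and $f(p_j)$ exceed $L(p_i+1)$, and $g_j\ge p_j\ge g_i$. Lemma 7 therefore applies with $n=p_i+1$, $g=g_i-1$, and $g'=g_j-1$. For every downset $X$ and every $i$-small $c$, it gives
$$c\in\Theta_j(X)\ \Longrightarrow\ c\in\Theta_i(X).\tag{4}$$

We claim that, for all such $i,j,c$ and every $m$,
$$c\in W_j^m\ \Longrightarrow\ c\in W_i^m.\tag{5}$$
This is clear for $m=0$. If $c\in W_j^{m+1}$, then $c\in\Theta_i(W_{j+1}^m)$ by (4). By induction, the $(i+1)$-small members of $W_{j+1}^m$ belong to $W_{i+1}^m$. Locality then gives $c\in W_i^{m+1}$.

Suppose that an $i$-small configuration has $i$-rank $m+1\ge2$. It belongs to $\Theta_i(W_{i+1}^m)$ but not to $\Theta_i(W_{i+1}^{m-1})$. By locality, some $(i+1)$-small configuration has $(i+1)$-rank $m$.

Thus an $i_0$-small configuration of $i_0$-rank $m$ starts a sequence $c_{i_0},\dots,c_{i_0+m-1}$ in which each $c_i$ is $i$-small and the ranks are $m,\dots,1$. This sequence is bad. Indeed, if $c_i\le c_j$ with $i<j$, then downward closure and (5) would bound the $i$-rank of $c_i$ by the $j$-rank of $c_j$.

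The bad sequences $c_{i_0},c_{i_0+1},\dots$ with each $c_i$ $i$-small form an effectively given, finitely branching tree with no infinite branch. We can compute its height $H$ by exploring it, and $H$ bounds the $i_0$-ranks of all $i_0$-small configurations. Hence, if Duplicator wins at all, she can win before round $p_{i_0+H}$. This is decided by exhaustive search. ∎

**Corollary 1.** *Let $f$ be computable, with $f(n)\ge n$ for all $n$. Finite satisfiability for $\mathsf{AB\bar B}(P_f)$ is decidable. Finite synthesis is undecidable if $f$ has a primitive recursive bound, and decidable if $f$ is dominant. In particular, Theorem 1 does not extend to the pace $n+1+F_{u(n)}(n)!$, for any computable, nondecreasing, unbounded $u$.*

We finally return to Theorem 3, whose proof depends on the position at which the Thue–Morse word starts. An infinite word is *uniformly recurrent* if each of its factors occurs in all its sufficiently long factors. The Thue–Morse word is uniformly recurrent, and its set of factors is decidable [1]. The next construction settles the instances one at a time by finite extensions, in the spirit of the definitive words that Rubtsov and Vyalyi use for finite automata [16].

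**Theorem 6.** *Let $\mathcal L$ be the set of factors of a uniformly recurrent binary word, and assume that $\mathcal L$ is decidable. There is a computable $P$ with factor set $\mathcal L$ such that finite synthesis for $\mathsf{AB\bar B}(P)$ is decidable.*

*Proof.* All configurations in this proof are finite. A *task* is an instance together with a configuration $c$.

A *condition* is a pair $(u,v)$ of words with $u$ nonempty and $uv\in\mathcal L$. It is *extended* by prolonging $u$ to the left and $v$ to the right. An infinite word $w$ *fits* $(u,v)$ if it begins with $v$ and all factors of $uw$ are in $\mathcal L$.

A *return word* of $(u,v)$ is a nonempty $\rho$ such that $u\rho v\in\mathcal L$ and $uv$ occurs in $u\rho v$ exactly twice, as a prefix and as a suffix. By uniform recurrence, every fitting word is a concatenation of return words. There are finitely many return words, and we can list them after finding a length at which all words of $\mathcal L$ contain $uv$.

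We claim that, for every task, every condition has an extension $(u,v)$ with one of the following properties.

1. $c\in\Phi_v(\emptyset)$.
2. There is a downset $D$ with $c\notin D$ and $\Phi_\rho(D)\subseteq D$ for every return word $\rho$.

Suppose that no extension has property 1. For each extension, put
$$D(u,v)=\bigcup\{\Phi_{vz}(\emptyset):uvz\in\mathcal L\}.$$
These downsets omit $c$ and shrink under extension. By Dickson's lemma, we can choose $(u,v)$ with $D=D(u,v)$ minimal. All further extensions then have the same set $D$.

Let $\rho$ be a return word, and let $c'\in\Phi_\rho(D)$. By locality, this membership relies on finitely many members of $D$. The pair $(u\rho,v)$ extends $(u,v)$, so each of these members belongs to $D(u\rho,v')$ for every extension $(u\rho,v')$. Prolonging $v$ once for each of them, we obtain $z$ such that $u\rho vz\in\mathcal L$ and all of them lie in $\Phi_{vz}(\emptyset)$. Hence $c'\in\Phi_{\rho vz}(\emptyset)$. Since $\rho v$ begins with $v$, this set is contained in $D$. So property 2 holds, and the claim is proved.

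Under property 1, Duplicator wins from $c$ on every fitting word. Under property 2, she wins on none, because $\Phi_{\rho_1\cdots\rho_k}(\emptyset)\subseteq D$ for all return words $\rho_1,\dots,\rho_k$.

Such an extension can be found by search. A downset $D$ is specified by the finitely many minimal elements of its complement. The inclusion $\Phi_\rho(D)\subseteq D$ holds iff none of them is in $\Phi_\rho(D)$, which is decided by solving finite games.

Now enumerate all tasks and compute a chain of conditions that settles them in turn, properly prolonging $v$ each time. The limit $w$ of the words $v$ is computable and fits every condition in the chain. Let $P$ be the common last letter of the words $u$, followed by $w$. All factors of $P$ are in $\mathcal L$, and by uniform recurrence all of $\mathcal L$ occurs in $P$. After round $0$, an instance reduces to finitely many tasks, whose answers we obtain by running the construction. ∎

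## 6 Conclusion

We have shown that the decidability theorem of [12] has no extension to parameters analogous to Rabinovich's. Finite synthesis becomes undecidable for every parameter with a primitive recursive pace and for the Thue–Morse word. This already happens for $\mathsf{AB}$, and hence also for $\mathsf{AB\bar B}{\sim}$. For $\mathsf{AB\bar B}$, the sets $P_f$ show that the primitive recursive bound cannot be relaxed to a dominant one, and Theorem 6 shows that the factors of a parameter do not determine decidability.

These results do not classify all parameters. We have not treated functions $f$ that are neither dominant nor primitive recursively bounded, and Theorem 5 uses the divisibility of the gaps as well as their size. Our decidability results are proved without $\sim$, and the corresponding threshold for $\mathsf{AB\bar B}{\sim}$ remains to be located.
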